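# The Global Markov Property for Stochastic Difference Equations without Stationarity: Exact Assumptions and an Optimal Separation Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic difference equations indexed by all integers define a causal model on an infinite graph, the full time graph. Hochsprung, Runge and Gerhardus showed that d-separation of finite sets in this graph implies conditional independence for stationary, α-mixing solutions of time-invariant equations of finite order. We remove stationarity, time-invariance and finite order, and we replace mixing by a tail condition that is necessary and sufficient. We also determine what holds for infinite sets. There, d-separation has to be strengthened to a criterion that we call end-separation. This criterion is optimal even under the original assumptions: every acyclic time-invariant full time graph of finite order carries a stationary mixing solution whose conditional independencies are exactly its end-separations. A second criterion is optimal when nothing is assumed about the remote past. For stable time-varying vector autoregressions with arbitrary independent noise, d-separation suffices for all sets. No result requires densities or moments.

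## 1 INTRODUCTION

In an acyclic structural causal model with finitely many variables, d-separation implies conditional independence [Pearl, 2009]. The proof works through the variables in causal order. A time series indexed by $\mathbb Z$ has no first variable at which to begin, and the implication can fail because dependence may be inherited from the infinite past.

Thams et al. [2022] established the implication for stable vector autoregressive (VAR) processes, and González-Pérez [2025] allowed for instantaneous effects and moving average terms. The most general nonlinear result that we know of is Theorem 1 of Hochsprung et al. [2024]. It covers finite sets of variables in strictly stationary, α-mixing solutions of time-invariant equations of finite order. Those authors leave nonstationary solutions, time-varying equations and faithfulness as open directions.

Related work concerns other graphs or other time domains. Eichler [2012] and Niemiro and Rajkowski [2023] use finite graphs with one vertex per series. Boeken and Mooij [2026] treat stochastic differential equations started at time zero. Montague and Rajaratnam [2015] study infinite undirected graphs under positivity and decorrelation conditions.

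We improve the theorem of Hochsprung et al. [2024] in both its assumptions and its conclusion.

- For time-varying equations of possibly infinite order, we give necessary and sufficient conditions for the global Markov property (Theorem 1). Stationarity is not among them.
- Under the same conditions, end-separation implies conditional independence for arbitrary sets. For finite conditioning sets, it coincides with d-separation.
- If parent sets are finite, the graph implies no other conditional independence. This remains true under stationarity and mixing (Theorem 2). We also find the optimal criterion without any tail condition (Theorem 3).

**Section 2** states these results and discusses the assumptions. **Section 3** proves the Markov properties, and **Section 4** proves their optimality. **Section 5** treats VAR processes, and **Section 6** concludes. We take d-separation and the semigraphoid rules of conditional independence as known [Pearl, 2009].

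## 2 SETUP

**Section 2.1** fixes notation. **Section 2.2** presents the model, the separation criteria and the theorems. The two assumptions that involve the infinite past follow in **Section 2.3**.

### 2.1 NOTATION

Let $V=\{1,\dots,d\}\times\mathbb Z$, and let $\tau(v)=t$ be the time of $v=(i,t)$. For a vertex set $U$, put $U_{\le s}=\{v\in U:\tau(v)\le s\}$, and define $U_{>s}$ likewise. We write $X_U=(X_v)_{v\in U}$ and $X_{\le s}=X_{V_{\le s}}$. We also write $X^i_t$ for $X_{(i,t)}$ and $X_t$ for $(X^1_t,\dots,X^d_t)$.

Paths are finite unless stated otherwise. The set $\mathrm{an}(U)$ of ancestors of $U$ includes $U$, and $U$ is *ancestral* if $\mathrm{an}(U)=U$.

### 2.2 TIME-VARYING EQUATIONS AND SEPARATION

Let $X_v$ and $\epsilon_v$, $v\in V$, be random variables with values in standard Borel spaces that almost surely solve

$$X_v=f_v\big(X_{\mathrm{pa}(v)},\epsilon_v\big),\qquad v\in V. \tag{1}$$

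The functions $f_v$ are measurable, and $\mathrm{pa}(v)\subseteq V_{\le\tau(v)}\setminus\{v\}$. Both may change arbitrarily with time, and $\mathrm{pa}(v)$ may be infinite.

The *full time graph* $\mathcal G$ has an edge $u\to v$ for each $u\in\mathrm{pa}(v)$. The *augmented full time graph* $\mathcal G^a$ also has a vertex of time $\tau(v)$ for each $\epsilon_v$, with an edge to $v$. This edge may be left out if $f_v$ ignores its noise. In either graph, $Z_w$ denotes the variable at the vertex $w$. Our first assumptions are that

- **(B0):** the $\epsilon_v$ are mutually independent, and
- **(B1):** $\mathcal G$ is acyclic.

Assumption (B1) is in force throughout the paper.

**Definition 1 (Splits).** Let $A,B,C$ be disjoint vertex sets of $\mathcal G$ or of $\mathcal G^a$, and let $F\subseteq A\cup B\cup C$ be finite. A *split* of $F$ is a partition of $\mathrm{an}(F)$ into possibly empty sets $W_1\supseteq F\cap A$ and $W_2\supseteq F\cap B$ such that every edge between $W_1$ and $W_2$ starts in $C$. We call these edges *crossing*.

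The split is *thin* if only finitely many vertices receive a crossing edge. It is *finite-sided* if $W_1$ or $W_2$ is finite.

**Definition 2 (End-separation and strict separation).** The set $C$ *end-separates* $A$ and $B$ if every finite $F\subseteq A\cup B\cup C$ has a thin split. It *strictly separates* them if every such $F$ has a finite-sided split.

By Lemma 1 below, d-separation means that every such $F$ has some split. Finite-sided splits are thin, so

$$\text{strict separation}\ \Longrightarrow\ \text{end-separation}\ \Longrightarrow\ \text{d-separation}.$$

The last two notions agree whenever $C$ is bounded below in time, and in particular when $C$ is finite. The name refers to the ends of an infinite graph: a one-way infinite path in $\mathrm{an}(F)$ eventually stays on one side of a thin split.

The theorems use two more assumptions, stated in Section 2.3. Assumption (B2) says that future noise is independent of the past. Assumption (B3) says that disjoint ancestral sets have independent remote pasts. Section 2.3 also recalls Assumptions (A0)–(A4) of Hochsprung et al. [2024].

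**Theorem 1 (Exact conditions for the global Markov property).** *For a solution of (1), the following are equivalent.*

1. *Assumptions (B0), (B2) and (B3) hold.*
2. *For all disjoint sets $A,B,C$, finite or infinite, end-separation in $\mathcal G^a$ implies $Z_A\perp\!\!\!\perp Z_B\mid Z_C$.*
3. *For all finite disjoint sets $A,B,C$, d-separation in $\mathcal G^a$ implies $Z_A\perp\!\!\!\perp Z_B\mid Z_C$.*

*Under (B0) and (B2), Assumption (B3) is also equivalent to each of statements 2 and 3 with $\mathcal G$ in place of $\mathcal G^a$.*

**Theorem 2 (End-separation is optimal).** *Let $\mathcal G$ have finite parent sets. There are equations (1) with graph $\mathcal G$ and a real-valued solution satisfying (B0)–(B3) such that, for all disjoint $A,B,C\subseteq V$,*

$$X_A\perp\!\!\!\perp X_B\mid X_C\quad\Longleftrightarrow\quad C\text{ end-separates }A\text{ and }B.$$

*If $\mathcal G$ is invariant under time shifts, then the equations can be chosen time-invariant and the solution can be chosen to satisfy (A0)–(A4).*

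**Theorem 3 (The optimal criterion without a tail condition).** *Under (B0) and (B2), strict separation in $\mathcal G$ or $\mathcal G^a$ implies conditional independence for arbitrary disjoint sets.*

*Conversely, every $\mathcal G$ with finite parent sets carries a real-valued solution satisfying (B0)–(B2) whose conditional independencies among disjoint subsets of $V$ are exactly the strict separations. If $\mathcal G$ is invariant under time shifts, time-invariant equations and (A0)–(A3) can be achieved as well.*

### 2.3 ASSUMPTIONS ON THE INFINITE PAST

For $U\subseteq V$, define the tail σ-algebra $\mathcal T_U=\bigcap_s\sigma(X_{U_{\le s}})$. The remaining assumptions are that

- **(B2):** $X_{\le t}\perp\!\!\!\perp\epsilon_{>t}$ for all $t$, and
- **(B3):** $\mathcal T_U$ and $\mathcal T_{U'}$ are independent whenever $U$ and $U'$ are disjoint ancestral sets of $\mathcal G$.

**Comparison with the earlier assumptions:** Hochsprung et al. [2024] take time-invariant equations with finite parent sets. Their (A0) is (B0) with noise laws that are constant in time. Their (A1) is (B1), their (A2) is strict stationarity of $X$, and their (A3) is (B2). With

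$$\alpha(s,t)=\sup\big\{|P(G\cap H)-P(G)P(H)|:\ G\in\sigma(X_{\le s}),\ H\in\sigma(X_{\ge t})\big\},$$

their (A4) reads $\alpha(0,m)\to0$ as $m\to\infty$.

Assumption (B3) holds whenever $\mathcal T_V$ is trivial. This covers two broad cases.

- Suppose that $\alpha(s,t)\to0$ as $s\to-\infty$ for each $t$. A tail event is then independent of every $X_{\ge t}$, and hence of itself. Under (A2) we have $\alpha(s,t)=\alpha(0,t-s)$, so Theorem 1 contains the earlier theorem.
- Suppose that (B0) holds and that each $X_t$ is a measurable function of $\epsilon_{\le t}$. Then (B2) holds, and $\mathcal T_V$ is trivial by Kolmogorov's zero-one law. Such solutions need not be mixing, even if they are stationary and linear [Andrews, 1984].

Triviality is not necessary. The solution $X^i_t=\xi_i$ of $X^i_t=X^i_{t-1}$ satisfies (B3) whenever the $\xi_i$ are independent.

**Violating stationarity alone:** Footnote 8 of Hochsprung et al. [2024] reports that no counterexample violating only (A2) was found. By the first case above, none exists if mixing has its usual nonstationary meaning, $\sup_s\alpha(s,s+m)\to0$.

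One does exist if (A4) is imposed only at the reference time $0$. For a fair bit $\theta$, the equations $X^i_t=\max\{X^i_{t-1}-1,0\}$ are solved by $X^1_t=X^2_t=\max\{-t-\theta,0\}$. This process vanishes for $t\ge0$, so $\alpha(0,m)=0$. Yet $X^1_{-1}$ and $X^2_{-1}$ are dependent and not joined by any path.

**Example 1 (d-separation is too weak for infinite sets).** Consider the equations, modulo 2,

$$X^1_t=X^1_{t-1}+X^3_t,\qquad X^2_t=X^2_{t-1}+X^3_t,\qquad X^3_t=\epsilon^3_t.$$

For independent fair bits $\xi_t$, put $X^1_t=X^2_t=\xi_t$ and $\epsilon^3_t=\xi_t+\xi_{t-1}$. This solution is 1-dependent and satisfies (A0)–(A4). The entire third series d-separates $X^1_0$ and $X^2_0$. Flipping all $\xi_t$ preserves that series, so it is independent of $X^1_0=X^2_0$, and conditional independence fails.

Differencing modulo 2 is a classical source of counterexamples about tail σ-algebras; see von Weizsäcker [1983] for the underlying phenomenon.

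## 3 PROVING THE MARKOV PROPERTIES

**Section 3.1** relates splits to d-separation. **Section 3.2** shows that the early parts of a thin split are independent (**Lemma 2**), and then carries this independence forward in time (**Lemma 3**). All arguments apply to both $\mathcal G$ and $\mathcal G^a$. We repeatedly use that $\mathrm{an}(F)_{>s}$ is finite for finite $F$.

### 3.1 SPLITS AND d-SEPARATION

**Lemma 1.** *The set $C$ d-separates $A$ and $B$ if and only if every finite $F\subseteq A\cup B\cup C$ has a split. If $C$ is bounded below in time, then every split is thin.*

*Proof.* We use the following fact [Darwiche, 2009, Theorem 4.1]. In a finite DAG whose vertices are all ancestors of $A\cup B\cup C$, d-separation holds if and only if deleting the edges that start in $C$ disconnects $A$ from $B$.

Suppose that $F$ has no split. Consider the vertices that can be reached from $F\cap A$ within $\mathrm{an}(F)$, ignoring directions and using no edge that starts in $C$. This set meets $F\cap B$, since it could otherwise serve as $W_1$. Take a path witnessing this, and add a directed path from each of its vertices to $F$. By the quoted fact, the resulting finite subgraph contains a d-connecting path from $A$ to $B$. That path is also d-connecting in the whole graph.

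Conversely, take a d-connecting path. Let $F$ consist of its endpoints and of one descendant in $C$ of each collider. The path lies in $\mathrm{an}(F)$, and none of its edges starts in $C$. Hence $F$ has no split.

Finally, crossing edges end no earlier than the first time of $C$ and no later than the last time of $F$. This proves the second claim. □

### 3.2 FROM THE REMOTE PAST TO THE PRESENT

The next lemma replaces the common cause principle in Lemma 1 of Hochsprung et al. [2024]. Its proof is a backward martingale argument of the kind used for Gibbs measures [Georgii, 1988]. For a vertex set $U$ of $\mathcal G^a$, we write $\mathcal T_U$ for $\mathcal T_{U\cap V}$.

**Lemma 2 (Dependence without a common ancestor).** *Assume (B0) and (B2), and let $U,U'$ be disjoint ancestral sets. Let $g$ and $h$ be bounded measurable functions of finitely many variables in $U$ and $U'$, respectively. Then*

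$$\mathbb E[gh]=\mathbb E\big[\,\mathbb E[g\mid\mathcal T_U]\;\mathbb E[h\mid\mathcal T_{U'}]\,\big].$$

*In particular, (B3) implies $Z_U\perp\!\!\!\perp Z_{U'}$.*

*Proof.* Let $s$ be earlier than all arguments of $g$ and $h$. Put $\xi_s=X_{U\cap V_{\le s}}$ and $\xi'_s=X_{U'\cap V_{\le s}}$. Finitely many substitutions of (1) give

$$g=g_s(\xi_s,\eta),\qquad h=h_s(\xi_s',\eta'),$$

where $\eta$ and $\eta'$ are disjoint finite families of noise variables later than $s$. By (B0) and (B2), the variables $X_{\le s}$, $\eta$ and $\eta'$ are mutually independent. Integrating out $\eta$ and $\eta'$ yields

$$\mathbb E[gh]=\mathbb E\big[\,\mathbb E[g\mid\xi_s]\;\mathbb E[h\mid\xi'_s]\,\big].$$

As $s\to-\infty$, the two bounded backward martingales converge almost surely to $\mathbb E[g\mid\mathcal T_U]$ and $\mathbb E[h\mid\mathcal T_{U'}]$. This proves the identity. The sets $U\cap V$ and $U'\cap V$ are ancestral in $\mathcal G$, so under (B3) its right-hand side equals $\mathbb E[g]\,\mathbb E[h]$. □

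The forward step is the usual semigraphoid induction for finite DAGs [Verma and Pearl, 1990].

**Lemma 3 (Forward propagation).** *Assume (B0) and (B2). Let $(W_1,W_2)$ be a split of $F$, and put $W=\mathrm{an}(F)$. If $Z_{(W_1)_{\le s}}\perp\!\!\!\perp Z_{(W_2)_{\le s}}$ for some $s$, then*

$$Z_{W_1}\perp\!\!\!\perp Z_{W_2}\mid Z_{W\cap C}. \tag{2}$$

*Proof.* Order the vertices by time, and topologically within each time. Place each $\epsilon_v$ directly before $X_v$.

For $r<\tau(v)$, the variable $\epsilon_v$ is independent of the family formed by $X_{\le r}$ and the preceding noise variables later than $r$. This family determines every preceding $X_u$. Letting $r\to-\infty$ shows that $\epsilon_v$ is independent of the family of all its predecessors. In either graph, it follows that

$$Z_w\perp\!\!\!\perp(Z_u)_{u\text{ before }w}\mid Z_{\mathrm{pa}(w)}. \tag{3}$$

For an initial segment $K$ of $W$, put $K_j=K\cap W_j$ and consider the statement

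$$Z_{K_1}\perp\!\!\!\perp Z_{K_2}\mid Z_{K\cap C}.$$

It holds for $K=W_{\le s}$, because two independent variables remain independent given a function of each.

Suppose that it holds for $K$, and let $w$ be the next vertex of $W$, say $w\in W_1$. The parents of $w$ lie in $K_1\cup(K\cap C)$, so (3) gives $Z_w\perp\!\!\!\perp Z_{K_2}\mid(Z_{K_1},Z_{K\cap C})$. By contraction,

$$(Z_{K_1},Z_w)\perp\!\!\!\perp Z_{K_2}\mid Z_{K\cap C}.$$

If $w\in C$, weak union adds $Z_w$ to the conditioning variables. The statement therefore holds for $K\cup\{w\}$. After finitely many steps we reach $K=W$. □

*Proof of Theorem 1.* Assume statement 1, and consider a thin split. Choose $s$ earlier than all vertices that receive a crossing edge. Then $(W_1)_{\le s}$ and $(W_2)_{\le s}$ are disjoint ancestral sets, so Lemmas 2 and 3 give (2).

Now let $C$ end-separate $A$ and $B$. Take finite sets $A_0\subseteq A$ and $B_0\subseteq B$, and finite sets $C_n\uparrow C$. Applying (2) to $F_n=A_0\cup B_0\cup C_n$ yields

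$$Z_{A_0}\perp\!\!\!\perp Z_{B_0}\mid Z_{C\cap\mathrm{an}(F_n)}. \tag{4}$$

The conditioning sets increase to $C$. By martingale convergence, (4) remains true with conditioning on $Z_C$. A monotone class argument replaces $A_0,B_0$ by $A,B$. This proves statement 2 in either graph.

Statement 2 implies statement 3 by Lemma 1.

Statement 3 implies that any two sets without a common ancestor are independent, because their finite subsets are d-separated by the empty set. In either graph, this gives (B3). In $\mathcal G^a$, it also gives (B0) and (B2). □

*Proof of the first part of Theorem 3.* For a finite-sided split, one of $(W_1)_{\le s}$ and $(W_2)_{\le s}$ is empty when $s$ is small. Lemma 3 then gives (2) without (B3). We pass to the limit in (4) as before. □

## 4 PROVING OPTIMALITY

Throughout this section, parent sets are finite. **Section 4.1** constructs one solution for each finite set $F$, and **Section 4.2** combines these solutions.

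The building block is a uniform even subgraph [Grimmett and Janson, 2009]. Our two versions of it follow the free and wired versions studied by Angel et al. [2021]. The description through finite cuts comes from the theory of graphs with ends [Diestel, 2009]. Combining independent counterexamples into a single distribution is an idea of Geiger and Pearl [1990].

### 4.1 EVEN SUBGRAPHS AS SOLUTIONS

Fix a nonempty finite $F\subseteq V$, and let $W=\mathrm{an}(F)$. To the subgraph induced on $W$, add a vertex $*$ and an edge $v\to *$ for each $v\in F$. Let $E$ be the resulting edge set. Every vertex meets finitely many edges, and every vertex of $W$ has a directed path to $*$. The *time* of an edge is that of its starting vertex. Each set $E_{>t}$ is then finite.

Identify subsets of $E$ with vectors in $\mathbb F_2^E$. For $S\subseteq W$, let $\delta S$ be the set of edges with exactly one endpoint in $S$. For $z\in\mathbb F_2^E$ and finite $D\subseteq E$, put $z(D)=\sum_{e\in D}z_e$. Define

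$$\mathcal K=\{\delta S:\ S\subseteq W,\ \delta S\text{ finite}\},\qquad \mathcal Z=\{z\in\mathbb F_2^E:\ z(D)=0\text{ for all }D\in\mathcal K\}.$$

Since $\delta(S\triangle S')=\delta S+\delta S'$, the set $\mathcal K$ is a linear space. The set $\mathcal Z$ is a compact group. Let $\zeta$ be distributed according to its Haar measure, and let $Y_v$ be the restriction of $\zeta$ to the edges that start at $v$.

Every linear functional on the space of finite edge sets has the form $D\mapsto z(D)$. For each finite $D\notin\mathcal K$, there is thus a $z\in\mathcal Z$ with $z(D)=1$. Translation by $z$ shows that

$$\mathbb E\big[(-1)^{\zeta(D)}\big]=\mathbf 1\{D\in\mathcal K\}. \tag{5}$$

**Lemma 4.** *The variables $Y_v$, $v\in W$, solve equations of the form (1) and satisfy (B0) and (B2).*

*Proof.* Choose an edge $e_v$ that starts at $v$. Let $\eta_v$ collect the bits of $\zeta$ on the other edges that start at $v$. The constraint $\zeta(\delta\{v\})=0$ expresses $Y_v$ as a function of $Y_{\mathrm{pa}(v)}$ and $\eta_v$.

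Let $e\ne e_v$ start at $v$. Take two directed paths from $v$ to $*$, beginning with $e$ and with $e_v$. Each meets $\delta S$ an odd number of times exactly when $v\in S$. Their sum therefore lies in $\mathcal Z$.

Order the vertices as in Lemma 3. Adding this sum to $\zeta$ flips exactly the bit $e$ of $\eta_v$ and changes no preceding $Y_u$. By translation invariance, $\eta_v$ is uniform and independent of the family of preceding $Y_u$. Since each $\eta_u$ is a function of $Y_u$, both (B0) and (B2) follow. □

**Lemma 5.** *If $F\subseteq A\cup B\cup C$ has no thin split, then $Y_{A\cap W}$ and $Y_{B\cap W}$ are dependent given $Y_{C\cap W}$.*

*Proof.* Let $D_A$ be the set of edges from $F\cap A$ to $*$. Suppose that $D_A=\delta S+D$, where $\delta S\in\mathcal K$ and $D$ is a finite set of edges that start in $C$. Comparing the edges into $*$ shows that $S$ contains $F\cap A$ and avoids $F\cap B$. All edges between $S$ and $W\setminus S$ belong to $D$. Thus $(S,W\setminus S)$ is a thin split, a contradiction.

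Hence $D_A$ lies outside the span of $\mathcal K$ and the single edges that start in $C$. By linear algebra, some $z\in\mathcal Z$ vanishes on all these edges and has $z(D_A)=1$. Translation by $z$ fixes $Y_{C\cap W}$ and flips $\zeta(D_A)$. So $\zeta(D_A)$ is a fair bit independent of $Y_{C\cap W}$.

This bit is a function of $Y_{A\cap W}$. The set of all edges into $*$ is $\delta W\in\mathcal K$, so the bit is also a function of $(Y_{B\cap W},Y_{C\cap W})$. Conditional independence would make it independent of itself given $Y_{C\cap W}$, which is impossible. □

**Lemma 6.** *(a) For every $t$, there is an $s<t$ with $Y_{\le s}\perp\!\!\!\perp Y_{>t}$.*

*(b) Let $\mathcal G$ be invariant under time shifts, with lags at most $q\ge1$, and put $N=3^{dq}$. If all vertices of $F$ are later than $N$, then $Y_{\le0}\perp\!\!\!\perp Y_{>N}$.*

*Proof.* To prove $Y_{\le s}\perp\!\!\!\perp Y_{>t}$, it suffices to show that all finite $D_1\subseteq E_{\le s}$ and $D_2\subseteq E_{>t}$ satisfy

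$$D_1+D_2\in\mathcal K\ \Longrightarrow\ D_2\in\mathcal K. \tag{6}$$

Indeed, (6) gives $\mathbf 1\{D_1+D_2\in\mathcal K\}=\mathbf 1\{D_1\in\mathcal K\}\,\mathbf 1\{D_2\in\mathcal K\}$. By (5), the joint Fourier transform then factorizes.

(a) Fix $D_2$. Suppose that $\delta S_n=D_{1,n}+D_2$ with $D_{1,n}\subseteq E_{\le s_n}$ and $s_n\to-\infty$. Along a subsequence, the sets $S_n$ converge pointwise to some $S$. Then $\delta S=D_2$, so $D_2\in\mathcal K$. Hence (6) holds for this $D_2$ and all sufficiently small $s$. There are only finitely many choices of $D_2$.

(b) Take $s=0$ and $t=N$, and let $\delta S=D_1+D_2$. For each $r\in\{0,\dots,N\}$, label the vertices with times in $(r,r+q]$ according to whether they lie in $S$, in $W\setminus S$, or outside $W$. There are $N$ possible patterns. So two values $r<r'$ give the same pattern up to the shift by $p=r'-r$.

A vertex of time at most $r$ lies in $W$ exactly when it has a descendant in $W$ with time in $(r,r+q]$. The same holds for $r'$. Consequently, the shift by $p$ maps $W_{\le r+q}$ onto $W_{\le r'+q}$.

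Define $S'\subseteq W$ to agree with $S$ after time $r$. Extend it backwards by the rule that $v\in S'$ if and only if the shift of $v$ by $p$ lies in $S'$. Because the two patterns agree, this rule holds for all $v\in W_{\le r+q}$. Thus an edge of time at most $r$ lies in $\delta S'$ exactly when its shift does.

After time $r$, the sets $\delta S'$ and $\delta S$ agree. In particular, $\delta S'$ has no edge with time in $(r,r']$, and so it has none with time at most $r'$. Therefore $\delta S'=D_2$. □

### 4.2 ONE SOLUTION FOR ALL SETS

*Proof of Theorem 2.*

*Construction.* For each nonempty finite $F\subseteq V$, take an independent copy $Y^F$ of the corresponding process from Section 4.1. Let $a_F$ and $b_F$ be the first and last times of $F$, and put $\ell_F=b_F-a_F+1$.

To obtain mixing, we suppress most copies with large $\ell_F$. In copy $F$, give each vertex of $\mathrm{an}(F)$ with time at least $a_F$ an independent switch that is on with probability $4^{-d\ell_F}$. Put $\widetilde Y^F_v=Y^F_v$ if $v\in\mathrm{an}(F)$ and all switches at ancestors of $v$ are on. Otherwise, let $\widetilde Y^F_v$ be a new symbol $\dagger$.

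The variables $\widetilde Y^F_v$ again solve equations of the form (1). A vertex of $\mathrm{an}(F)$ returns $\dagger$ if its switch is off or a parent shows $\dagger$, and it applies the equation from Lemma 4 otherwise. Its noise consists of $\eta_v$ and its switch, if it has one.

Let $X_v=(\widetilde Y^F_v)_F$, and let $\epsilon_v$ collect the noise of all copies. Assumptions (B0) and (B2) hold by Lemma 4. The state and noise spaces are countable products of finite sets, so Borel embeddings into $\mathbb R$ make all variables real-valued.

*End-separation implies independence.* By Lemma 6(a) and the independence of the copies, any finite family of coordinates $\widetilde Y^F_v$ is independent of $X_{\le s}$ for small $s$. Hence $\mathcal T_V$ is independent of $X$ and is trivial. Theorem 1 applies.

*Independence implies end-separation.* Suppose that $X_A\perp\!\!\!\perp X_B\mid X_C$, and let $F\subseteq A\cup B\cup C$ be finite and nonempty. Since the copies are independent,

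$$\widetilde Y^F_A\perp\!\!\!\perp\widetilde Y^F_B\mid\widetilde Y^F_C.$$

The event that all switches of copy $F$ are on has positive probability. It is the intersection of the three events that $\dagger$ does not occur on $F\cap A$, on $F\cap B$ and on $F\cap C$. Conditioning on an intersection of this form preserves the displayed conditional independence. Given this event, $\widetilde Y^F$ has the law of $Y^F$ on $\mathrm{an}(F)$ and is constant elsewhere. By Lemma 5, $F$ has a thin split.

In particular, no edge $u\to v$ is superfluous in the equations. Otherwise we would have $X_u\perp\!\!\!\perp X_v\mid X_{\mathrm{pa}(v)\setminus\{u\}}$, although $\{u,v\}$ has no split.

*The time-invariant case.* Choose the edges $e_v$ by a shift-invariant rule. Index the sets $F$ and the edges that occur in $X_v$ by their positions relative to $\tau(v)$. The equations and noise laws then do not depend on time, and $X$ is strictly stationary. Only (A4) remains.

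Let $m>N$, and compare the part of each copy up to time $0$ with its part from time $m$ onwards. If $a_F>N$, these parts are independent by Lemma 6(b). If $b_F<m$, the later part is constant.

Every other $F$ has $a_F\le N<m\le b_F$, and hence $\ell_F>m-N$. At most $\ell\,2^{d\ell}$ such sets have $\ell_F=\ell$. The later part of such a copy is identically $\dagger$ unless one of its at most $d\ell$ switches is on. So $X_{\ge m}$ agrees with a variable independent of $X_{\le0}$ outside an event of probability at most

$$\gamma_m=\sum_{\ell>m-N}d\,\ell^2\,2^{-d\ell}.$$

Therefore $\alpha(0,m)\le2\gamma_m$, which tends to zero exponentially fast. □

*Proof of the second part of Theorem 3.* Replace $\mathcal K$ by

$$\mathcal K_0=\{\delta S:\ S\subseteq W,\ S\text{ or }W\setminus S\text{ is finite}\}.$$

This is a linear space of finite edge sets that contains $\delta W$ and every $\delta\{v\}$. The proofs of Lemmas 4 and 5 therefore apply unchanged, with "finite-sided" in place of "thin".

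Combine the copies as in the proof of Theorem 2. The same argument shows that every conditional independence is a strict separation, and it gives (A0)–(A3) in the time-invariant case. Every strict separation is a conditional independence by the first part of Theorem 3. □

## 5 APPLICATION TO TIME-VARYING VAR PROCESSES

By Theorem 2, going beyond end-separation requires assumptions other than stationarity and mixing. We show that linearity and stability are enough. Let $q\ge1$, and let the $\mathbb R^d$-valued process $X$ solve

$$X_t=\sum_{k=0}^qM_t^{(k)}X_{t-k}+\epsilon_t. \tag{7}$$

The edges of $\mathcal G$ are given by the nonzero matrix entries. Write $x_{[s]}=(x_s,\dots,x_{s-q+1})$. By (B1), the recursion without noise determines $x_{[t]}$ from $x_{[s]}$ for $t\ge s$. Let $\Phi(t,s)$ be the matrix of this map.

**Theorem 4 (d-separation for arbitrary sets in VAR processes).** *Assume (B0). Suppose that the laws of $X_t$, $t\le0$, are tight, and that $\Phi(t,s)\to0$ as $s\to-\infty$ for each $t$. Then, for arbitrary disjoint $A,B,C\subseteq V$, d-separation in $\mathcal G$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$.*

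These hypotheses hold for every stationary stable VAR process with independent noise. The theorem thus extends the result of Thams et al. [2022] to infinite sets, time-varying coefficients and arbitrary noise laws. It also avoids the density assumption in Section 4 of Hochsprung et al. [2024].

*Proof.* By Lemma 1 and the limit in (4), it suffices to prove (2) for an arbitrary split. Put $A'=W_1\setminus C$, $B'=W_2\setminus C$ and $C'=W\cap C$. We extend vectors by zero outside their index sets.

We use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image [Kechris, 1995, Section 15.A].

*Step 1: Uniqueness.* By tightness, choose $c_n\ge1$ with $P(\|X_{[s]}\|>c_n)\le2^{-n}$ for all $s\le0$. Choose $s_n<-n$ with $c_n\|\Phi(t,s_n)\|\le1/n$ for all $|t|\le n$. Define

$$\mathcal L=\Big\{x\in\mathbb R^W:\ \sup_n\|x_{[s_n]}\|/c_n<\infty\Big\}.$$

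This Borel linear space is closed under setting any set of coordinates to zero. It contains $X_W$ almost surely by the Borel–Cantelli lemma.

Let $L:\mathcal L\to\mathbb R^W$ map a sequence to its residuals in (7), so that $LX_W=\epsilon_W$. Suppose that $Lx=0$. Since $W$ is ancestral, $x$ agrees on $W_{>s_n}$ with the noiseless recursion started from $x_{[s_n]}$. For every $v\in W$, we obtain

$$|x_v|\le\|\Phi(\tau(v),s_n)\|\,\|x_{[s_n]}\|\longrightarrow0.$$

Thus $L$ is injective. Write $L=(L_1,L_2)$ according to the rows in $W_1$ and $W_2$. By the definition of a split, $L_1$ ignores the coordinates in $B'$, and $L_2$ ignores those in $A'$.

*Step 2: Independent summands.* The Borel set $L(\mathcal L)$ almost surely contains the independent pair $(\epsilon_{W_1},\epsilon_{W_2})$. By Fubini's theorem, there is a constant $e$ with $(\epsilon_{W_1},e)\in L(\mathcal L)$ almost surely. Define

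$$R=L^{-1}(\epsilon_{W_1},e),\qquad R'=X_W-R=L^{-1}(0,\epsilon_{W_2}-e).$$

Then $R\perp\!\!\!\perp R'$.

*Step 3: The conditioning variables.* Consider the Borel set

$$\mathcal P=\{(y,y')\in\mathcal L^2:\ y_{A'}=0,\ L_2y=e,\ y'_{B'}=0,\ L_1y'=0\}.$$

We claim that $(y,y')\mapsto y_{C'}+y'_{C'}$ is injective on $\mathcal P$. Let $(u,u')$ be the difference of two pairs with the same image. Then $L_2u=0$, $L_1u'=0$ and $u_{C'}=-u'_{C'}$. Let $x$ equal $u$ on $B'\cup C'$ and $-u'$ on $A'\cup C'$. We have $x\in\mathcal L$ and $Lx=0$, so $x=0$. Hence $u=u'=0$, which proves the claim.

The pair $(R_{B'\cup C'},R'_{A'\cup C'})$ lies in $\mathcal P$ almost surely, and its image is $X_{C'}$. By the Lusin–Souslin theorem, this pair and $X_{C'}$ generate the same σ-algebra up to null sets.

Conditioning on $X_{C'}$ therefore amounts to conditioning on a function of $R$ and a function of $R'$. It follows that $R\perp\!\!\!\perp R'\mid X_{C'}$. Moreover, $X_{A'}=R_{A'}+R'_{A'}$ is a function of $(R,X_{C'})$, and likewise $X_{B'}$ is a function of $(R',X_{C'})$. This gives (2). □

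## 6 CONCLUSION AND OUTLOOK

For acyclic stochastic difference equations with independent noise satisfying (B2), the global Markov property holds exactly when disjoint ancestral sets have independent tails. It then extends to infinite sets through end-separation. For finite parent sets, no larger collection of conditional independencies follows from the graph, even for stationary mixing solutions. Without the tail condition, strict separation takes over this role.

Two questions remain. Our optimality proofs need finite parent sets, so we have not determined the best criterion for equations of infinite order. In addition, the solutions of Section 4 are built from parity constraints and have equations that are merely measurable. It would be useful to know which criterion is optimal for smooth nonlinear equations with arbitrary noise.
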